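# Persistent Surveillance with Unknown Statistics: The Regret of Every Concave Homogeneous Monitoring Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a robot that travels among a fixed number of stations to observe Poisson events whose rates are unknown but bounded below. Its event counts are scored by an arbitrary nonnegative, concave, homogeneous objective. Regret is the time lost relative to an oracle that knows the rates and travels instantly.

We show that two geometric quantities of the objective determine the minimax regret. The first, $L(T)$, measures the diameter of its near-optimal sets. The second, $M(T)$, measures its lack of smoothness. With a known deadline $T$, the regret is $L(T)$. If the robot may be recalled at any stopping time up to $T$, it is $L(T)+M(T)$. Up to an additive constant, both statements hold for every objective within a factor $O(T^\varepsilon)$. They hold within constant factors whenever the quantity grows like a positive power of $T$.

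Under recall, every objective that depends on more than one station has regret between orders $T^{1/3}$ and $T^{1/2}$. The geometric mean attains $T^{1/3}$, and every exponent in the range occurs already for two stations.

## 1 Introduction

We study a single robot that must observe many transient events and also spread its observations over several stations. A field biologist, for example, may want many recordings from each of several habitats without knowing how active each habitat is. Staying too long at one site unbalances the collection, while moving too often wastes time on the road.

Baykal [1] posed this problem for Poisson events with unknown rates. That work treats the number and the balance of observations as two objectives and optimizes one cycle at a time. It leaves open how to merge them into one objective that supports a theory of regret.

A natural way to merge them is to multiply the total count by a concave, nonnegative function of the stations' shares. The products of this form are exactly the nonnegative concave functions that are homogeneous of degree one. They include the total count, the smallest count, the geometric mean, and totals penalized for imbalance.

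This paper determines the minimax regret for each such objective. Throughout, the number of stations is fixed, travel times are positive, and rates are bounded below.

- **A characterization (Theorem 6).** The regret is governed by a learning complexity $L$ under a known deadline, and by $L+M$ under recall, where $M$ is a travel complexity. The bounds match within constants for polynomial rates and within $O(T^\varepsilon)$ in general. The constants do not depend on the objective. The lower bounds allow arbitrary routes and feedback. The upper bound under recall uses a fixed cyclic route with dwell times chosen before each lap, as in [1].
- **A universal barrier (Theorem 7).** Under recall, no fixed objective that depends on two or more stations has regret $o(T^{1/3})$, and every objective has regret $O(\sqrt T)$.
- **A trade-off (Corollary 8).** For symmetric objectives, $(1+\text{deadline regret})(1+\text{recall regret})^3=\Omega(T)$, uniformly in the objective.
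- **Explicit rates (Corollary 9).** Under recall, the total count and the smallest count both have regret $\Theta(\sqrt T)$. Every power mean strictly between them has regret $\Theta(T^{1/3})$.

## 2 Related Work

Yu, Karaman and Rus [2] introduced balanced monitoring of Poisson events with known rates. Baykal [1] considered unknown rates and studied the quality of individual cycles. Baykal, Rosman, Claici and Rus [3] treated time-varying rates with total detections as the objective.

Our problem is a bandit problem with a concave reward. For such problems, Agrawal and Devanur [4] obtained cumulative regret $\tilde O(\sqrt T)$. Cheung [5] extended the setting to Markov decision processes, where changing actions requires travel, and obtained anytime regret $\tilde O(\sqrt T)$ for smooth objectives. He also gave an example in which both frequent and infrequent switching are costly. That example is the closest predecessor of our Lemma 2. Pardeshi, Foubert and Singh [6] prove $\tilde O(\sqrt T)$ bounds for general welfare functions evaluated per round, and observe that particular functions can be easier. Simchi-Levi, Xu and Zhao [7] treat knapsack constraints with limited switches. These models allow richer outcomes than ours, but their bounds concern the worst case over a class of objectives.

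Faster rates are known under curvature assumptions and without travel. Berthet and Perchet [8] obtain $O(\log^2T)$ for smooth, strongly convex losses of the sampling proportions with an interior optimum. Intermediate rates under margin or growth conditions appear in [9, 10]. To our knowledge, no earlier work gives matching bounds for each concave homogeneous objective, with or without travel.

Several ideas are borrowed. Expressing a minimax rate through a Hellinger modulus goes back to Donoho and Liu [11], and was developed for interactive problems with additive rewards by Foster et al. [12]. We plan optimistically as in [4] and replan when a sample size doubles as in [13]. Avoiding logarithmic losses through a scale-dependent bonus is in the spirit of Audibert and Bubeck [14]. Lemma 1 applies Le Cam's two-point method to the expenditure function of consumer theory.

## 3 Problem Definition

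There are $n\ge2$ stations with independent Poisson event streams of unknown rates $\lambda_i\ge1$. Any known positive lower bound can be brought to this form by changing the unit of time. We call $p_i=1/\lambda_i\in(0,1]$ the *price* of an event at station $i$. Moving between distinct stations takes time $c_{ij}>0$.

At each instant the robot is either travelling or observing one station. A policy may be randomized and may use the whole past. Let $N(t)$ be the vector of observed counts and $A(t)$ the time spent travelling up to time $t$. Then

$$p\cdot N(t)-(t-A(t))\quad\text{is a mean-zero martingale with variance at most }t.\tag{1}$$

An *objective* is a continuous concave function $U:\mathbb R_+^n\to\mathbb R_+$, not identically zero, with $U(sx)=sU(x)$ for $s\ge0$. Such a function is nondecreasing. For example, the product of the two criteria of [1], evaluated on realized counts, is $\min_i x_i$.

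For a positive vector $p$, define

$$V(p)=\max_{x\ge0,\ p\cdot x\le1}U(x),\qquad u_p(x)=\frac{U(x)}{V(p)},\qquad D_p(x)=p\cdot x-u_p(x).$$

An oracle that receives events at exactly their rates and travels instantly needs time $u_p(x)$ to match the score of $x$. The *waste* $D_p$ is convex and homogeneous, hence subadditive, and $0\le D_p(x)\le p\cdot x$.

By (1), the regret at a bounded stopping time $\tau$ is

$$\operatorname{Reg}_p(\tau):=\mathbb E[\tau-u_p(N(\tau))]=\mathbb E[A(\tau)+D_p(N(\tau))].\tag{2}$$

Multiplying by $V(p)$ expresses it in units of the objective.

**Minimax Monitoring Problem.** For $T\ge1$, determine

$$\mathcal R_{\rm dead}(T)=\inf_{\text{policies}}\ \sup_p\operatorname{Reg}_p(T),\qquad \mathcal R_{\rm pers}(T)=\inf_{\text{policies}}\ \sup_p\ \sup_{\tau\le T}\operatorname{Reg}_p(\tau),$$

where $p$ ranges over $(0,1]^n$. The second quantity describes a persistent mission, which can be ended at any moment on the basis of its history.

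**Learning complexity.** Define the near-optimal set and a weighted Hellinger distance by

$$\mathcal K_p(t,\rho)=\{x\ge0:\ u_p(x)\ge t,\ p\cdot x\le t+\rho\},\qquad h_p(x,y)=\max_i p_i|\sqrt{x_i}-\sqrt{y_i}|.$$

With diameters taken in $h_p$, let

$$L(T)=\sup\{\rho:\ \operatorname{diam}\mathcal K_p(t,\rho)\ge\rho\ \text{ for some }p\in(0,1]^n,\ 0\le t\le T\}.$$

**Travel complexity.** For $r\in[0,1]$, let $\omega(r)$ be the least number such that

$$U(x+v)+U(x-v)\ge2(1-\omega(r))U(x)\quad\text{whenever }x\ge0\text{ and }|v_i|\le rx_i\text{ for all }i.$$

Let

$$M(T)=\min_{k\in\mathbb N_+}\{k+T\omega(1/k)\}.$$

**Elementary properties.** Since $\mathcal K_p(st,s\rho)=s\mathcal K_p(t,\rho)$ and the sets grow with $\rho$,

$$\operatorname{diam}\mathcal K_p(st,s\rho)=\sqrt s\,\operatorname{diam}\mathcal K_p(t,\rho),\qquad \operatorname{diam}\mathcal K_p(t,\rho)\le\rho\ \text{ if }t\le T,\ \rho\ge L(T).\tag{3}$$

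Adding $D_p(x-w)\ge0$ to $D_p(x+w)$ shows that

$$D_p(x+w)\le2D_p(x)+2\omega(r)\,p\cdot x\qquad\text{if }0\le w\le rx.\tag{4}$$

We have $\operatorname{diam}\mathcal K_p(t,\rho)\le\sqrt{t+\rho}$ and $\omega(r)\le r$. Hence $1\le L(T)\le\sqrt T+1$ and $1\le M(T)\le3\sqrt T$. Both functions are nondecreasing. Replacing $T$ by $sT$ with $s\ge1$ multiplies each by at most $s$.

## 4 Methods

Fix $\alpha\in(0,1/2]$. An *envelope* is a function $f:[1,\infty)\to[1,\infty)$ such that $f(t)/t^\alpha$ is nondecreasing and $f(t)/t$ is nonincreasing.

The algorithm receives $U$ and an envelope that bounds the relevant complexities of $U$. Replacing $f(t)$ by $\min\{f(t),3\sqrt t\}$, we assume $t^\alpha\le f(t)\le3\sqrt t$. The robot always follows a fixed cyclic route.

### 4.1 Learning Event Statistics

Let $S_i(k)$ be the observation time at station $i$ up to its $k$-th observed event. Estimates use sample sizes $m_i$ from the *ladder* $\{m_02^j:j\ge0\}$, where the integer $m_0\ge2$ depends only on $\alpha$. The estimated price is $\hat p_i=S_i(m_i)/m_i$.

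Initially, $m_i$ is the least ladder element with $S_i(m_i)>1$. The robot drives laps with unit dwell times until it has observed these samples.

### 4.2 Generating Optimistic Plans

The planner keeps a *scale* $t$, initially $1$, and issues *orders*, which are vectors of additional events to collect. With $R=f(t)$, each iteration does one of the following. Ties are broken by a fixed rule.

1. If $S_i(m_i)\le2R$ for some $i$, collect the order $y=m_ie_i$ and then double $m_i$.
2. Otherwise set $q_i=(S_i(m_i)-R)/m_i$, and let $z$ maximize $U$ subject to $q\cdot z=t$. If $z\le m$ coordinatewise, double $t$.
3. If instead $z\not\le m$, let $y$ be the largest multiple of $z$ with $y\le m$. Collect $y$, and then double one $m_i$ for which $y_i=m_i$.

Thus each station is credited with $R$ units of time, and the scale grows only when the samples in hand cover the optimistic plan. Every order satisfies $\hat p\cdot y\le6t$. After it is collected, the doubled sample is available.

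### 4.3 Generating Observation Times

Let $v$ count the events observed since the current order $y$ was issued.

**Ramp (persistent missions).** Put $K=\lceil R\rceil$ and $s_l=(l/K)^{1/\alpha}$. For $l=0,\dots,K-1$, drive laps until $v\ge s_{l+1}y$. In such a lap, dwell for time
$$1+\hat p_i(s_{l+1}-s_l)y_i$$
at each station that is short of its target when the lap begins, and pass the others. All dwell times are fixed before the lap, and $T$ is not used.

**Taper (known deadline).** Put $\sigma=\hat p\cdot y$, $g=t^{\alpha/2}$ and $s=0$. Before each lap, let $b$ be the time left until $T$, and raise $s$ to
$$\min\{1,\ s+\max(1,b/g)/\sigma\}.$$
Leave station $i$ as soon as $v_i\ge sy_i$. Stop after the lap with $s=1$. This routine uses departures triggered by events.

## 5 Analysis

We first give the lower bounds, then analyze the algorithm, and finally combine the two. Proofs are in the Appendix.

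Constants $c,C>0$ may depend on $n$, the travel times and $\alpha$. Unless stated otherwise, they do not depend on $U$, $p$, $f$ or $T$. Exponents $\kappa$ depend only on $\alpha$. All of these may change from line to line.

**Lemma 1 (Cost of Learning).** *For every objective, $1+\mathcal R_{\rm dead}(T)\ge cL(T)$.*

**Lemma 2 (Cost of Travel).** *For every objective, $1+\mathcal R_{\rm pers}(T)\ge cM(T)$.*

An envelope controls the objective at all scales, and this improves (3).

**Lemma 3 (Growth Bounds).** *Let $t\ge1$, $R=f(t)$ and $\beta=\frac{1-2\alpha}{2(1-\alpha)}<\frac12$.*

*(a) If $L\le f$, then $\operatorname{diam}\mathcal K_p(w,\rho)\le R\max(1,\rho/R)^\beta$ for all $w,\rho\in[0,t]$.*

*(b) If $M\le f$, then $t\,\omega(r)\le R\max(1,rR)^{1/\alpha}$ for all $r\in[0,1]$.*

For a ladder element $k$, put

$$X_i(k)=\frac{S_i(k)}{kp_i},\qquad \zeta_i(k)=\sqrt k\,\big(\max\{X_i(k),1/X_i(k)\}-1\big).$$

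The *noise level* of an iteration is $Z=\max\{1,\max_i\zeta_i(m_i)\}$. It satisfies

$$|\hat p_i-p_i|\le Zp_i/\sqrt{m_i},\qquad p_i/(2Z)\le\hat p_i\le2Zp_i.\tag{5}$$

Let

$$\mu_i(t)=\max\{x_i:\ x\ge0,\ p\cdot x\le t,\ D_p(x)\le f(t)\}$$

be the largest affordable sample from station $i$. The next lemma holds for every realization of the noise. It shows that orders are affordable, and that a scale ends only when the robot holds a fixed fraction of every affordable sample, up to powers of $Z$.

**Lemma 4 (Quality of Plans).** *Suppose $L\le f$, and consider an iteration at scale $t$.*

*(a) If it issues an order $y$, then $p\cdot y\le12Zt$ and $D_p(y)\le CZ^\kappa f(t)$.*

*(b) If it doubles the scale, then $\mu(t)\le CZ^\kappa m$.*

The *cost* of an order is its travel time plus a waste term. For Ramp, this term is the maximum of $D_p(v)$ during collection. For Taper, it is $D_p(v)$ at completion or at time $T$, whichever comes first.

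**Lemma 5 (Cost of Collection).** *Suppose $L\le f$, and for Ramp suppose also $M\le f$. Given the past, the expected cost of an order at scale $t$ is at most $CZ^\kappa f(t)$.*

**Theorem 6 (Regret of Every Objective).** *Let $U$ be any objective.*

*(i) For all $T\ge1$,*
$$1+\mathcal R_{\rm dead}(T)\ge cL(T),\qquad1+\mathcal R_{\rm pers}(T)\ge c\,(L(T)+M(T)).$$

*(ii) Let $f$ be an envelope. If $L\le f$, the planner with Taper has $\operatorname{Reg}_p(T)\le Cf(T)$ for all $p$. If also $M\le f$, the planner with Ramp has $\operatorname{Reg}_p(\tau)\le Cf(T)$ simultaneously for all $p$, all $T\ge1$ and all stopping times $\tau\le T$.*

*(iii) Consequently, for every envelope $f$,*
$$\mathcal R_{\rm dead}=O(f)\iff L=O(f),\qquad\mathcal R_{\rm pers}=O(f)\iff L+M=O(f).$$

*(iv) With no growth assumption, for every $\varepsilon>0$ and $T\ge1$,*
$$\mathcal R_{\rm dead}(T)\le C_\varepsilon T^\varepsilon L(T),\qquad\mathcal R_{\rm pers}(T)\le C_\varepsilon T^\varepsilon(L(T)+M(T)).$$

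The next result limits what can be gained by choosing the objective well. Its lower bound needs only deterministic recall times.

**Theorem 7 (Cube-Root Barrier).** *Every objective has $\mathcal R_{\rm pers}(T)\le C\sqrt T$. If $U$ is not a multiple of a single coordinate, there is $c_U>0$ such that, for all large $T$, every policy has*
$$\sup_p\ \sup_{0\le t\le T}\operatorname{Reg}_p(t)\ge c_UT^{1/3}.$$
*If $U$ is nonlinear, this holds at one price vector depending only on $U$, so it holds even when the rates are known.*

**Corollary 8 (Trade-off Between Learning and Travel).** *If $U$ is invariant under permutations of the stations, then*
$$(1+\mathcal R_{\rm dead}(T))\,(1+\mathcal R_{\rm pers}(T))^3\ge cT.$$
*In particular, $1+\mathcal R_{\rm pers}(T)\ge cT^{1/4}$ even if the symmetric objective is chosen as a function of $T$.*

## 6 Results

We now evaluate the characterization on concrete objectives. The *power mean* with exponent $\gamma<1$ is $(\frac1n\sum_ix_i^\gamma)^{1/\gamma}$, extended by continuity. The case $\gamma=0$ is the geometric mean. For two stations and $\gamma>1$, the *penalized total* is

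$$U(x)=(x_1+x_2)\left(1-\frac12\left|\frac{x_1-x_2}{x_1+x_2}\right|^\gamma\right).$$

**Corollary 9 (Explicit Rates).** *The following rates hold, with constants that may depend on $\gamma$ and on the arbitrary $\varepsilon>0$.*

| Objective | $\mathcal R_{\rm dead}(T)$ | $\mathcal R_{\rm pers}(T)$ |
|---|---|---|
| Total count | $\Theta(T^{1/2})$ | $\Theta(T^{1/2})$ |
| Smallest count | $O(T^\varepsilon)$ | $\Theta(T^{1/2})$ |
| Power mean, $-\infty<\gamma<1$ | $O(T^\varepsilon)$ | $\Theta(T^{1/3})$ |
| Penalized total, $1<\gamma\le2$ | $\Theta(T^{1/3})$ | $\Theta(T^{1/(\gamma+1)})$ |
| Penalized total, $2\le\gamma\le4$ | $\Theta(T^{1/3})$ | $\Theta(T^{1/3})$ |
| Penalized total, $\gamma\ge4$ | $\Theta(T^{(\gamma-2)/(2\gamma-2)})$ | $\Theta(T^{(\gamma-2)/(2\gamma-2)})$ |

*Moreover, uniformly in $\eta\in[T^{-1/4},1]$, the power mean with exponent $1-\eta$ has*
$$\mathcal R_{\rm dead}(T)\le C_\varepsilon T^\varepsilon/\eta,\qquad \mathcal R_{\rm pers}(T)\le C_\varepsilon T^\varepsilon(\eta T)^{1/3}.$$
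*The exponents in Corollary 8 are therefore sharp.*

The first two rows are hard under recall for different reasons. The total count is flat, so a small change in the rates can move the whole optimal allocation. The smallest count has a corner, so the robot must circulate often. Power means avoid both difficulties. For the penalized total, the $T^{1/3}$ cost under a deadline comes from rates at which one station is only just worth visiting.

## 7 Conclusion

We have characterized the regret of persistent monitoring for every concave homogeneous objective. The diameter of the near-optimal sets gives the cost of learning, and the modulus of smoothness gives the cost of remaining ready for recall. Among fixed objectives that depend on more than one station, the geometric mean has the best possible order of persistent regret, $T^{1/3}$.

Three limitations remain. The theorem does not distinguish among subpolynomial rates. The dependence on $n$ is not optimized. The characterization takes the worst case over all rates bounded below, and a smaller set of rates can be easier.

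## 8 Appendix

### 8.1 Technical Proofs

#### 8.1.1 Proof of Lemma 1

Take $t\le T$, points $x,y\in\mathcal K_p(t,\rho)$ and a station $i$ with $p_i(\sqrt{x_i}-\sqrt{y_i})\ge\rho$. We may assume that $\rho$ exceeds a large constant. Then so does $T$, since $T\ge t\ge\rho^2-\rho$. Suppose a policy has regret at most $r\in(0,\rho]$ at time $T$ for all prices. It suffices to show $r\ge c\rho$.

*Two nearby prices.* Let $p^s$ be $p$ with its $i$-th entry replaced by $s$, and put

$$\phi(s)=\min\{p^s\cdot z:\ u_p(z)\ge t\},\qquad W=u_p(N(T))/t.$$

The function $\phi$ is concave, $\phi(p_i)=t$, and $t/2\le\phi\le3t/2$ on $I=[p_i/2,3p_i/2]$. Also

$$\Delta_s:=D_{p^s}(N(T))=p^s\cdot N(T)-\phi(s)W\ge0.$$

Put $\delta=4p_i/\sqrt{x_i}\le p_i/4$, so that $\delta(x_i-y_i)\ge4\rho$. Using $x$ and $y$ as competitors gives

$$\phi(p_i-\delta)\le t+\rho-\delta x_i,\qquad \phi(p_i+\delta)\le t+\rho+\delta y_i.$$

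The right derivative $\phi'$ therefore satisfies $\phi'(p_i-\delta)\ge x_i-\rho/\delta$ and $\phi'(p_i+\delta)\le y_i+\rho/\delta$. Hence $\min(\phi',x_i)$ falls by at least $2\rho/\delta$ across $[p_i-\delta,p_i+\delta]$.

Split this interval into $k=\lceil k_0\sqrt{T/t}\rceil$ pieces of length $\ell=2\delta/k$, where $k_0$ is a large constant. Some piece $[a,b]$ has $\phi'(a)-\phi'(b)\ge2\rho/(k\delta)$ and $\phi'(b)<x_i$. Set $s_-=a-\ell$, $s_+=b+\ell$ and $s_0=(a+b)/2$, all of which lie in $I$. By concavity,

$$2\phi(s_0)-\phi(s_-)-\phi(s_+)\ge\ell(\phi'(a)-\phi'(b))\ge4\rho/k^2,\qquad \phi(s_+)-\phi(b)\le\ell x_i.$$

Since $\Delta_{s_0}\ge0$ and $\Delta_b\ge0$, these imply

$$\Delta_{s_-}+\Delta_{s_+}\ge4\rho W/k^2,\qquad N_i(T)\le x_iW+\Delta_{s_+}/\ell.\tag{6}$$

*Indistinguishability.* Let $\mathbb P^\pm$ be the laws of the history under the admissible prices $p^{s_\pm}/2$. Halving the prices halves $u$ and $D$. So (2) gives $\mathbb E^\pm[A(T)+\Delta_{s_\pm}/2]\le r$, and nonnegativity of regret gives $\mathbb E^+W\le2T/\phi(s_+)\le4T/t$.

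Put $\theta=s_+/s_-\le1+6\ell/p_i$. The Poisson likelihood ratio and (6) give

$$\operatorname{KL}(\mathbb P^+\|\mathbb P^-)=(\theta-1-\ln\theta)\,\mathbb E^+N_i(T)\le\frac{18\ell^2}{p_i^2}\Big(\frac{4x_iT}{t}+\frac{2r}{\ell}\Big)\le\frac{4608}{k_0^2}+\frac{288}{k_0}.$$

The last step uses $\ell=8p_i/(k\sqrt{x_i})$ and $r\le\rho\le p_i\sqrt{x_i}$. For large $k_0$, Pinsker's inequality bounds the total variation distance by $1/2$.

*Conclusion.* Under $\mathbb P^+$:

- $A(T)+\Delta_{s_+}/2\le10r$ has probability at least $0.9$.
- $\Delta_{s_-}\le20r$ has probability at least $0.4$.
- $p^{s_+}\cdot N(T)/2\ge T-A(T)-4\sqrt T$ has probability at least $0.9$, by (1).

All three therefore hold for some outcome. For that outcome $\phi(s_+)W/2\ge T-10r-4\sqrt T\ge T/2$, so $W\ge2T/(3t)$. Now (6) gives $40r\ge8\rho T/(3k^2t)\ge c\rho$. ∎

#### 8.1.2 Proof of Lemma 2

We may assume $T\ge16$. Suppose a policy has regret at most $r>0$ for all $p$ and all $\tau\le T$. Put

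$$k=\Big\lceil1+\frac{4r}{\min_{i\ne j}c_{ij}}\Big\rceil,\qquad K=2(n+1)k.$$

It suffices to prove $T\omega(1/K)\le Cr$, since then $M(T)\le K+Cr\le C(1+r)$. Let $0<\omega'<\omega(1/K)$.

*Choice of prices.* By the definition of $\omega$ and continuity, there are a strictly positive $x$ and a diagonal matrix $B$ with entries in $[-1/K,1/K]$ such that

$$\tilde U(z)=\tfrac12[U(z+Bz)+U(z-Bz)]$$

satisfies $\tilde U(x)<(1-\omega')U(x)$. The function $\tilde U$ is concave, homogeneous and nonnegative. A supergradient at $x$ is therefore a nonnegative linear function that dominates $\tilde U$ and equals it at $x$.

Increasing its coefficients slightly gives $p>0$ with $\tilde U(z)\le p\cdot z$ for all $z\ge0$, and $p\cdot x\le(1-\omega')U(x)$. Thus $1/V(p)\le1-\omega'$, and

$$\tfrac12[D_p(z+Bz)+D_p(z-Bz)]\ge\omega'\,p\cdot z\qquad\text{for all }z\ge0.\tag{7}$$

This inequality is homogeneous in $p$, so we scale $p$ into $(0,1]^n$.

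*A path with few visits.* Apply (2) at the first time $A+D_p(N)$ exceeds $4r$, capped at $T$. With probability at least $3/4$, this sum stays at most $4r$ throughout $[0,T]$. By (1), with probability at least $3/4$ we have $p\cdot N(T)\ge T-A(T)-2\sqrt T$. Fix an outcome with both properties. It contains at most $k$ visits.

For each $i$, the count path contains the endpoints of a segment parallel to $e_i$ of length at least $N_i(T)/k$. If $N_i(T)=0$, take a single point. By convexity, $D_p\le4r$ on each segment.

Let $z$ be $N(T)$ plus the sum of the $n$ midpoints. Then $N(T)\le z\le(n+1)N(T)$, so $|(Bz)_i|\le N_i(T)/(2k)$. Each of $z\pm Bz$ is therefore $N(T)$ plus one point from each segment. Subadditivity and (7) give

$$4(n+1)r\ge\omega'(T-4r-2\sqrt T).$$

Hence $\omega'T\le8(n+2)r$. ∎

#### 8.1.3 Proof of Lemma 3

(a) For $\rho\le R$, use (3). Otherwise put $a=(\rho/R)^{1/(1-\alpha)}$. Since $\rho\le t$ and $R\ge t^\alpha$, we have $1\le a\le t$. Moreover $\rho/a=Ra^{-\alpha}\ge f(t/a)\ge L(t/a)$. By (3),

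$$\operatorname{diam}\mathcal K_p(w,\rho)=\sqrt a\,\operatorname{diam}\mathcal K_p(w/a,\rho/a)\le\rho/\sqrt a=R(\rho/R)^\beta.$$

(b) Assume $r>0$, and put $t'=t/\max(1,rR)^{1/\alpha}$. If $t'<1$, the claim follows from $\omega\le1\le R$. Otherwise $f(t')\le R(t'/t)^\alpha\le1/r$. The integer $k$ attaining $M(t')$ satisfies $k\le1/r$ and $t'\omega(1/k)\le R$. Thus $\omega(r)\le R/t'$. ∎

#### 8.1.4 Proof of Lemma 4

In case 1 of the planner, $D_p(y)\le p\cdot y\le4ZR\le12Zt$.

In the other cases, write $y=z$ if the scale is doubled, so that always $y\le z$ and $y\le m$. We have $\hat p/2\le q\le\hat p$, so $p\cdot y\le4Zt$ by (5).

Let $x\ge0$ satisfy $U(x)=U(y)$ and $D_p(x)\le R$, and put $h=h_p(x,y)$. Since $y$ is a cheapest way to attain its score at prices $q$, we have $q\cdot y\le q\cdot x$. Therefore

$$
\begin{aligned}
D_p(y)-D_p(x)&\le(p-q)\cdot(y-x)\\
&\le\sum_i\frac{R(y_i-x_i)}{m_i}+Z\sum_i\frac{p_i|y_i-x_i|}{\sqrt{m_i}}\\
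&\le nR-R\sum_i\frac{x_i}{m_i}+Zh\sum_i\Big(1+\sqrt{x_i/m_i}\Big).
\end{aligned}
$$

The last line uses $p_i|y_i-x_i|\le h(\sqrt{y_i}+\sqrt{x_i})$ and $y\le m$. Apply $Zh\sqrt a\le Ra/2+Z^2h^2/(2R)$ with $a=1$ and with $a=x_i/m_i$. This yields

$$Q:=\frac{D_p(y)}R+\frac12\sum_i\frac{x_i}{m_i}\le1+2n+\frac{nZ^2h^2}{R^2}.$$

Both $x$ and $y$ lie in $\mathcal K_p(u_p(y),\rho)$ with $\rho=\max\{D_p(x),D_p(y)\}$. Both parameters are at most $4Zt$, and $R\le f(4Zt)\le4ZR$. Lemma 3(a) at scale $4Zt$ thus gives $h\le4ZR\max(1,Q)^\beta$. Hence $\max(1,Q)\le19nZ^4\max(1,Q)^{2\beta}$. Because $2\beta<1$,

$$Q\le(19nZ^4)^{1/(1-2\beta)}.\tag{8}$$

Choose $x^*$ with $p\cdot x^*=u_p(x^*)=1$. Taking $x=u_p(y)x^*$ in (8) proves (a).

For (b), the vector $tx^*/(2Z)$ costs at most $t$ at prices $q$, so $u_p(z)\ge t/(2Z)$. Let $x'$ attain $\mu_i(t)$. Then $u_p(x'/(2Z))\le t/(2Z)$. By continuity, some $a\ge0$ makes $x=x'/(2Z)+ax^*$ satisfy $U(x)=U(z)$. Subadditivity gives $D_p(x)\le R$. For this $x$ we have $\mu_i(t)/m_i\le4ZQ$, and (8) applies. ∎

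#### 8.1.5 Proof of Lemma 5

All expectations are conditional on the history when the order is issued.

*Ramp.* At stage $l$, put $\Delta=s_{l+1}-s_l$. Station $i$ needs at most $\Delta y_i+1$ further events. Their expected observation time is at most $2Z$ times its dwell time. The stage therefore uses at most $n(1+2Z)$ dwells in expectation. Every lap contains a dwell, so the expected numbers of dwells and laps for the order are at most $CZR$.

If a dwell of length $d$ at station $i$ yields $k$ events, then

$$\mathbb E(p_ik-2d)_+\le\frac{\mathbb E(p_ik-d)^2}{4d}\le\frac14.$$

Let $H$ be the sum of these positive parts over the order, so that $\mathbb EH\le CZR$.

Each dwell begins below its target, and the increments $s_{l+1}-s_l$ increase with $l$. Throughout stage $l$ we therefore have

$$s_ly_i\le v_i\le(s_l+5Z\Delta)y_i+(2+H)/p_i.$$

Let $v'=\min\{v,(s_l+5Z\Delta)y\}$ coordinatewise. Then $D_p(v)\le D_p(v')+n(2+H)$. Put $B=5\cdot2^{1/\alpha}Z$.

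If $l<B$, then $K^{1/\alpha}\ge t$ gives

$$D_p(v')\le5Zs_{l+1}\,p\cdot y\le60Z^2(B+1)^{1/\alpha}.$$

If $l\ge B$, then $5Z\Delta/s_l\le B/l\le1$. By (4) and Lemma 3(b),

$$D_p(v')\le2D_p(y)+24Z\,(l/K)^{1/\alpha}\,t\,\omega(B/l)\le2D_p(y)+24ZB^{1/\alpha}R.$$

Lemma 4(a) completes the bound.

*Taper.* Let $C_0$ be a large constant. If $g\le C_0Z$, then $t\le CZ^{2/\alpha}$. There are at most $1+\sigma\le7t$ laps, and $p\cdot v\le12Zt+n$, which suffices. So assume $g>C_0Z$.

For a lap, let $\delta$ be $\sigma$ times its increase in $s$. If run to completion, its observation time is a sum of independent exponentials. This sum has mean $\chi\in[\delta/(2Z)-n,\ 2Z\delta+n]$ and variance at most $\chi$. The final waste is at most $D_p(y)+n$, plus $2Z\delta$ if the deadline interrupts a lap with increment $\delta$.

Laps that start with $b\le g^2$ occupy at most $g^2\le R$ time in total, and have $\delta\le g$. They contribute at most $CZR$.

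For a lap with $b>g^2$, both $\chi$ and the lap's travel time are at most $b/4$. By Chebyshev's inequality it is interrupted with probability at most $1/b$. Since $2Z\delta\le b$, such a lap contributes at most $C$ in expectation.

It remains to count these laps. Except for the last lap of the order, each has $\delta=b/g\le6t$ and $\chi\ge b/(4Zg)\ge8$. With probability at least $1/2$ its observation time is at least $\chi/2$, which multiplies $b$ by at most $1-1/(8Zg)$. As $g^2<b\le6tg$, the expected number of these laps is at most $CZg\ln(6t)\le CZR$. ∎

#### 8.1.6 Proof of Theorem 6

Part (i) follows from Lemmas 1 and 2, since $\mathcal R_{\rm pers}\ge\mathcal R_{\rm dead}$. We prove (ii).

Realize each station's events as a Poisson process in its own observation time. The planner's sequence of iterations is then a function of the variables $S_i(k)$, so it is defined even beyond the deadline.

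At scale $t$, the size $m_i$ doubles only if $S_i(m_i)\le6t$. Each scale thus has finitely many iterations almost surely. Scale $t$ ends only if $t=q\cdot z\le\sum_iS_i(m_i)$, and this sum is at most the elapsed time. Hence only scales $t\le2T$ matter, and we consider only those.

*Step 1: moments of the noise.* Define

$$\Xi=\max_i\sup_k\max\{X_i(k),1/X_i(k)\},\qquad G=\max_i\sup_k\frac{\zeta_i(k)}{1+|\log_2(k/\mu_i(2T))|},$$

where $k$ runs over the ladder. Fix an integer $j\ge2$, and suppose $m_0\ge4j$.

The variable $X=X_i(k)$ is an average of $k$ standard exponentials. Hence $\mathbb E|X-1|^{2j}\le C_jk^{-j}$ and

$$\mathbb EX^{-2j}=\frac{k^{2j}}{(k-1)\cdots(k-2j)}\le4^j.$$

Since $\zeta_i(k)\le\sqrt k\,|X-1|(1+1/X)$, Cauchy–Schwarz gives $\mathbb E\zeta_i(k)^j\le C_j$. Bounding suprema by sums over the geometric ladder, we get

$$\mathbb E\,\Xi^j+\mathbb EG^j\le C_j.\tag{9}$$

*Step 2: sample sizes.* Put $\ell_t=1+\log_2(2T/t)$. Let $Y$ be the maximum of $\Xi$ and of $Z/\ell_t$ over all iterations. It is finite almost surely and at least $1$.

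By homogeneity and the envelope conditions, $\mu(t)$ is nondecreasing and $\mu(t)/t$ is nonincreasing. Also, for $a>0$,

$$p\cdot y\le at\ \text{ and }\ D_p(y)\le af(t)\quad\Longrightarrow\quad y\le a\mu(t).\tag{10}$$

Initially $1/\Xi\le p_im_i\le m_0\Xi$, and $\mu_i(1)=1/p_i$. We claim that every iteration at scale $t$ satisfies

$$\frac{\mu(t)}{C(Y\ell_t)^\kappa}\le m\le CY^\kappa\mu(2T).\tag{11}$$

The left inequality follows from the initialization if $t=1$. Otherwise it follows from Lemma 4(b) at scale $t/2$, because $\mu(t)\le2\mu(t/2)$.

For the right inequality, an $m_i$ that was last doubled at scale $s$ equals $2y_i$ for an order $y$ at that scale. By Lemma 4(a),

$$p\cdot y\le12Y\ell_ss\le CYT,\qquad D_p(y)\le C(Y\ell_s)^\kappa\Big(\frac{s}{2T}\Big)^\alpha f(2T)\le CY^\kappa f(2T).$$

Now apply (10) at scale $2T$.

*Step 3: a self-bounding inequality.* Since $\mu(t)\ge\frac t{2T}\mu(2T)$, (11) gives

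$$|\log_2(m_i/\mu_i(2T))|\le C(\ell_t+\ln Y).$$

So every iteration has $Z\le\max\{1,\,CG(\ell_t+\ln Y)\}$. Dividing by $\ell_t$ and maximizing yields

$$Y\le\Xi+CG(1+\ln Y)\le\Xi+2CG\sqrt Y.$$

Therefore

$$Y\le2\Xi+CG^2.\tag{12}$$

*Step 4: summing the costs.* When $m_i$ is doubled at scale $t$, its old value is $y_i\le C(Y\ell_t)^\kappa\mu_i(t)$, by Lemma 4(a) and (10). Comparing with the left side of (11), scale $t$ has at most $C(1+\ln(Y\ell_t))\le CY\ell_t$ orders.

Initialization takes at most $1+m_0\Xi^2$ laps. By (1) and (9), its travel time plus the price of all its events has expectation at most $C$.

By subadditivity, $A+D_p(N)$ is at most this initial amount plus the costs of the orders begun so far. This holds at all times for Ramp and at time $T$ for Taper. Conditioning at the start of each order and applying Lemma 5 bounds the regret by

$$C+C\,\mathbb E\sum_{\text{orders}}Z^\kappa f(t)\ \le\ C+C\,\mathbb EY^{\kappa+1}\sum_{\text{scales }t\le2T}\ell_t^{\kappa+1}\Big(\frac t{2T}\Big)^\alpha f(2T).$$

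The last sum is at most $Cf(T)$. No exponent above depends on $m_0$. We may therefore choose $j\ge2\kappa+2$ and $m_0=4j$. Then (9) and (12) give $\mathbb EY^{\kappa+1}\le C$, which proves (ii).

Part (iii) follows from (i) and (ii), after multiplying $f$ by a constant.

For (iv), take $\alpha=\varepsilon\le1/2$. Let $\Gamma$ be $L(T)$ in the deadline case and $L(T)+M(T)$ in the persistent case. The envelope

$$f(t)=\Gamma t^\varepsilon\max(1,t/T)^{1-\varepsilon}$$

is at least $\Gamma\max(1,t/T)$. It thus dominates the required complexities at every $t$, and (ii) applies. ∎

#### 8.1.7 Proof of Theorem 7

The upper bound is Theorem 6(ii) with $f(t)=3\sqrt t$. In the rest of this proof, constants may depend on $U$.

*Linear objectives.* Let $U(x)=w\cdot x$ with $\max_iw_i=1$ and at least two positive coefficients. Take $p_i=w_i$ where $w_i>0$, and $p_i=1$ elsewhere. Then $\mathcal K_p(T,0)$ contains $(T/p_i)e_i$ for two stations. So $L(T)\ge c\sqrt T$, and Lemma 1 applies.

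*Nonlinear objectives: choice of prices.* The function $E(p)=1/V(p)=\min\{p\cdot x:U(x)\ge1\}$ is concave. By Alexandrov's theorem [15], it has a second-order Taylor expansion at almost every $p\in(0,1)^n$. At such a point the minimizer is $x^*=\nabla E(p)$.

For at least one such $p$, the vector $x^*$ has two positive coordinates. Otherwise continuity and homogeneity would give $V(p)=\max_iU(e_i)/p_i$ for all $p>0$. Letting $p_i$ decrease to $U(e_i)$ would give $U(x)\le\sum_iU(e_i)x_i$. The reverse inequality follows from concavity and homogeneity, so $U$ would be linear. Fix such a $p$.

For $U(x)=1$ and small $\xi$, the inequality $(p+\xi)\cdot x\ge E(p+\xi)$ gives

$$D_p(x)\ge\xi\cdot(x^*-x)-C|\xi|^2.$$

Thus $D_p(x)\ge c|x-x^*|^2$ for such $x$ near $x^*$. Write $a_i(x)=p_ix_i/(p\cdot x)$ and $a^*=a(x^*)$. By homogeneity,

$$D_p(x)\ge c\,(p\cdot x)\,|a(x)-a^*|^2\tag{13}$$

when $a(x)$ is near $a^*$. Convexity extends this to all $x\ne0$, with a smaller $c$. Note that $\max_ia_i^*<1$.

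*Counting good times.* Suppose $\operatorname{Reg}_p(t)\le r$ for all $t\le T$, where $1\le r\le T^{1/3}$ and $T$ is large. Call $t\in[T/2,T]$ *good* if $D_p(N(t))\le4r$ and $T/4\le p\cdot N(t)\le2T$. By (1) and (2), each $t$ is good with probability at least $1/2$. The expected measure of good times is thus at least $T/4$.

At a good time, (13) gives $|a(N(t))-a^*|\le C\sqrt{r/T}$. During a visit to station $i$, the product $(1-a_i(N))\,p\cdot N$ is constant. Hence $p\cdot N$ grows by at most $C\sqrt{rT}$ between two good times of one visit.

Starting from the first good time of a visit, the expected observation time needed to exceed this growth is at most $C\sqrt{rT}+1$. The expected number of visits is at most $Cr$, by (2). Therefore $T/4\le Cr\sqrt{rT}$, which gives $r\ge cT^{1/3}$. ∎

#### 8.1.8 Proof of Corollary 8

Write $L=L(T)$ and $M=M(T)$, and let $k$ attain $M$. Take $p=(1,\dots,1)$ and $x=(T/n,\dots,T/n)$. Symmetry and concavity give $D_p(x)=0$.

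Let $y=x+(x_1/k)e_1$. By (4), $D_p(y)\le2M$. Also $T\le u_p(y)\le T(1+\frac1{2k})$. So $y'=Ty/u_p(y)$ lies in $\mathcal K_p(T,2M)$, and $y_1'\ge(1+\frac1{3k})x_1$. As $k\le M$,

$$\operatorname{diam}\mathcal K_p(T,2M)\ge c\sqrt T/M.$$

With $\rho=\max(2M,L)$, (3) gives

$$\operatorname{diam}\mathcal K_p(T,\rho)=\sqrt{\rho/L}\,\operatorname{diam}\mathcal K_p(TL/\rho,L)\le\sqrt{\rho L}.$$

Hence $T\le CL(L+M)^3$. Apply Theorem 6(i). ∎

#### 8.1.9 Proof of Corollary 9

We bound $L$ and $M$ in each case. The rates then follow from Theorems 6 and 7.

*Total and smallest count.* For the total, $M=1$ and $L=\Theta(\sqrt T)$, as in Section 8.1.7. For the minimum, $\omega(r)=r$, so $M=\Theta(\sqrt T)$. On $\mathcal K_p(t,\rho)$ each $p_ix_i$ ranges over an interval of length $\rho$. The diameter is thus at most $\sqrt\rho$, and $L=1$.

*Power means.* Put $\eta=1-\gamma$ and $\eta'=\min(1,\eta)$. Differentiation gives

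$$-v^\top\nabla^2U(x)\,v\le\eta\,U(x)\max_i(v_i/x_i)^2\qquad(x>0).$$

Integrating along the segment from $x-v$ to $x+v$ shows $\omega(r)\le3\eta r^2$ for $r\le1/2$. Hence $M(T)\le C(1+(\eta T)^{1/3})$.

Let $w$ be the probability vector proportional to $(p_i^{-\gamma/\eta})_i$. Put $b=p\cdot x$ and $a_i=p_ix_i/b$. Substitution gives $u_p(x)=b\exp(-\mathsf D_\eta(w\|a))$, where

$$\mathsf D_\eta(w\|a)=\frac1{\eta-1}\ln\sum_iw_i^\eta a_i^{1-\eta}$$

is the Rényi divergence, with its Kullback–Leibler limit at $\eta=1$. We use three facts from [16]:

- $\mathsf D_\eta$ is nondecreasing in $\eta$.
- $\mathsf D_\eta(w\|a)=\frac\eta{1-\eta}\mathsf D_{1-\eta}(a\|w)$ for $0<\eta<1$.
- $\mathsf D_{1/2}(w\|a)=\mathsf D_{1/2}(a\|w)\ge H^2$, where $H^2=\sum_i(\sqrt{a_i}-\sqrt{w_i})^2\le2$.

Together they give $\mathsf D_\eta(w\|a)\ge\eta'H^2$, so $D_p(x)\ge b\eta'H^2/3$. For $x\in\mathcal K_p(t,\rho)$ it follows that

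$$|\sqrt{p_ix_i}-\sqrt{tw_i}|\le\sqrt b\,H+\sqrt b-\sqrt t\le3\sqrt{\rho/\eta'}.$$

Hence $L(T)\le36/\eta'$. These bounds are uniform in $\eta$, so Theorem 6(iv) also gives the last claim of the corollary.

*Penalized total: travel.* From here on, constants may depend on $\gamma$. On $\{x\ge0:\frac12\le x_1+x_2\le\frac32\}$, the gradient of $U$ is Hölder with exponent $\min(\gamma,2)-1$. So $\omega(r)\le Cr^{\min(\gamma,2)}$. Taking $x=(1,1)$ and $v=(r,-r)$ gives $\omega(r)\ge r^\gamma/2$. Thus

$$cT^{1/(1+\gamma)}\le M(T)\le CT^{1/(1+\min(\gamma,2))}.$$

It remains to show, with $\nu=\max(\gamma,2)$, that

$$L(T)=\Theta\big(T^{1/3}+T^{(\nu-2)/(2\nu-2)}\big).\tag{14}$$

Write $d=(x_1-x_2)/(x_1+x_2)$ and $\psi(d)=1-|d|^\gamma/2$.

*Lower bound in (14).* Let $\rho\le T$. First take $p$ proportional to $\nabla U(1,0)=(\frac12,\frac12+\gamma)$. Then $D_p$ and its gradient vanish on the positive $x_1$-axis, and $D_p(x)\le Cx_2^2/x_1$ nearby. So $\mathcal K_p(T,\rho)$ contains a point with $x_2=0$ and a point with $x_2\ge c\sqrt{\rho T}$. Its diameter is at least $c(\rho T)^{1/4}$, which gives $L(T)\ge cT^{1/3}$.

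Next take $p=(1,1)$. The set $\mathcal K_p(T,\rho)$ contains the points of score $T$ with $d=0$ and with $d=(\rho/T)^{1/\gamma}$. Its diameter is at least $c\sqrt T(\rho/T)^{1/\gamma}$, which gives the second term when $\gamma>2$.

*Upper bound in (14).* Choose $B\ge1$ so that $U$ is $B/4$-Lipschitz in each coordinate.

Suppose $p_2>Bp_1$. Since $V(p)\ge1/(2p_1)$, we have $u_p(x)\le p_1x_1+p_2x_2/2$. On $\mathcal K_p(t,\rho)$ this gives $p_2x_2\le2\rho$ and $t-2\rho\le p_1x_1\le t+\rho$. The diameter is then at most $\sqrt{3\rho}$. The case $p_1>Bp_2$ is symmetric.

In the remaining case, $V(p)\le1/\min_ip_i$ gives $p_i^2V(p)\le B$. We may assume $t>0$. Write $V(p)D_p(x)=(x_1+x_2)F(d)$. The function $F$ is $|d|^\gamma/2$ plus an affine function. It is nonnegative on $[-1,1]$ and vanishes at some $d^*$. Therefore $F(d)\ge c|d-d^*|^\nu$ always, and $F(d)\ge c|d-d^*|^2$ if $|d^*|\ge1/2$.

On $\mathcal K_p(t,\rho)$ we have $x_1+x_2\ge tV(p)$, so $F(d)\le\rho/t$. Moreover

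$$x_{1,2}=V(p)\,u_p(x)\,\frac{1\pm d}{2\psi(d)},\qquad t\le u_p(x)\le t+\rho.$$

The functions $\sqrt{(1\pm d)/\psi(d)}$ differ from their values at $d^*$ by at most $C|d-d^*|^{1/2}$. If $|d^*|\le1/2$, they differ by at most $C|d-d^*|$. Combining the two ranges of $d^*$,

$$\operatorname{diam}\mathcal K_p(t,\rho)\le C\Big(\sqrt\rho+(\rho t)^{1/4}+t^{1/2-1/\nu}\rho^{1/\nu}\Big).$$

For $t\le T$, the right side can be at least $\rho$ only if $\rho\le C(T^{1/3}+T^{(\nu-2)/(2\nu-2)})$. This proves (14). ∎
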